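\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ph}{\varphi}
\newcommand{\pfx}{\mathrm{pfx}}
\DeclareMathOperator{\score}{score}

\title{A Finite-Time Theory of Language Generation with Breadth:\\
The Golden Ratio Sets the Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Wei proved that a consistent generator can, in the limit, produce half of the most preferred strings of an unknown language. We determine what is possible before the limit. For every countable collection we give a deterministic, eventually consistent generator with the following guarantee. If the target is the $s$th language and the data so far contain $m$ of its first $i$ strings, then the generator has already produced at least $m/2-O(\log(2si))$ of those $i$ strings. This holds at every time and for every order of the data, and the dependence on both $s$ and $i$ is optimal. For $N$ languages and a given, sufficiently long prefix, we also find the exact constant: the best guarantee is $i/2-\frac12\log_\ph N\pm O(\log\log N)$ strings, where $\ph$ is the golden ratio. It follows that a consistent generator keeps pace with its data under all deadlines at once. The method also covers noisy data and uncountable collections, including every collection of finite VC dimension.
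\end{abstract}

\section{Introduction}

A language model is trained on finitely many examples, and is expected to be both accurate and varied once training stops. The theory of \emph{language generation in the limit}, begun by Kleinberg and Mullainathan~\cite{KM}, asks whether this is possible under minimal assumptions. An adversary lists the strings of a target language drawn from a known countable collection. A generator must eventually answer each example with a new string of that language.

Kleinberg and Wei~\cite{KW,KW2} showed that accuracy need not cost variety. Given a preference order on strings, a generator can stop hallucinating and still produce $i/2-o(i)$ of the first $i$ strings of the target. Since the players take turns, no deterministic generator beats the fraction $1/2$. Cai, Li, Shen, Wang and Zhang~\cite{Cai} gave a much simpler algorithm, whose loss is logarithmic in $i$ once its hypothesis has stabilized. The stabilization time, however, depends on the collection and on the adversary, and is not bounded in terms of the index of the target. These theorems therefore give no uniform guarantee for any particular prefix.

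Ganju, McVoy, Dughmi and Teng~\cite{GMDT} asked \emph{when} the preferred strings are produced. They attach a deadline to each rank and prove that every eventually consistent generator can be forced to timely density zero. They restore density $1/2$ by allowing sparse hallucination. For polynomial deadlines, their generator starts to explore the target only after a time polynomial in its index, and so exponential in its description length. They close by asking how the time needed for meaningful generation depends on that index.

Behind these works lies one quantitative question: \emph{how much breadth is lost, at a given time and on a given prefix, because the target is unknown?} For validity alone the answer is $\log_2N$ mistakes for $N$ languages~\cite{KPR}. We answer the question for breadth. The loss is again proportional to description length, but the base of the logarithm is $\ph=(1+\sqrt5)/2$. Further related work is discussed in Appendix~\ref{app:related}.

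\subsection{Technical Preliminaries}

\textbf{Notation.} We identify the universe of strings with $\N=\{1,2,\dots\}$, smaller strings being preferred. Write $[n]=\{1,\dots,n\}$ and $[\infty]=\N$. A \emph{language} is an infinite set $K\subseteq\N$, and $K_i=\{k_1<\dots<k_i\}$ is the set of its first $i$ strings. A countable collection is written $\calL=(L^1,L^2,\dots)$.

\textbf{The Game.} We use the game of~\cite{GMDT}. In round $t$ the adversary shows an example $e_t$ from the target $K$. The generator then outputs a string $o_t$ that is \emph{unused}, meaning that neither player has produced it. Let $E_t$ and $O_t$ be the sets of examples and outputs after $t$ rounds, and let $E$ and $O$ be their unions over all $t$. Examples may repeat. They \emph{enumerate} $K$ if $E=K$. An output outside $K$ is a \emph{hallucination}. A generator is \emph{eventually consistent} if it hallucinates finitely often whenever $E$ is an infinite subset of some target in $\calL$. Generators are deterministic throughout, and we place no computational restriction on them.

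\textbf{The Deficit.} Round $t$ is \emph{fresh} if $e_t$ was unused, and \emph{stale} otherwise. Let $F_t$ be the set of examples, and $Y_t\subseteq O_t$ the set of outputs, from the fresh rounds up to $t$. The \emph{deficit} on a set $S$ is
\[
\Delta_t(S)=|F_t\cap S|-|O_t\cap S|.
\]
Since $E_t\subseteq F_t\cup O_t$, a small deficit gives breadth:
\begin{equation}\label{eq:half}
|O_t\cap S|\ \ge\ \tfrac12|E_t\cap S|-\tfrac12\Delta_t(S).
\end{equation}
Conversely, \emph{a deficit can be made permanent}. Suppose $\Delta_t(K_i)\ge R$. The adversary can play unused strings of $K_i$ until none is left, and no such round lowers the deficit. It can then finish enumerating $K$, with the result that $|O\cap K_i|\le(i-R)/2$. So bounding the deficit at all times is equivalent to bounding the final loss on all enumerations.

\textbf{Timeliness.} For a deadline function $D:\N\to\N$, the element-wise and prefix-wise timely densities of~\cite{GMDT} are
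\[
\mu_i(O,K,D)=\frac{|\{j\le i:k_j\in O_{D(j)}\}|}{i},
\qquad
\mu^\pfx_i(O,K,D)=\frac{|O_{D(i)}\cap K_i|}{i}.
\]
Replacing $O$ by $E$ measures the timeliness of the data.

\subsection{Overview of Results}

Our main positive result (Theorem~\ref{thm:main}) is an eventually consistent generator that satisfies, for the target $K=L^s$,
\begin{equation}\label{eq:main}
|O_t\cap K_i|\ \ge\ \tfrac12|E_t\cap K_i|-\log_\ph(si)-2
\qquad\text{for all }t\text{ and }i.
\end{equation}
Letting $t$ and then $i$ grow recovers the density $1/2$ of~\cite{KW2}, and also their density $\rho/2$ when $E$ has only lower density $\rho$ in $K$. Setting $t=D(i)$ shows that the generator attains half the prefix-wise timely density of its data, under every deadline simultaneously (Corollary~\ref{cor:timely}). The impossibility results of~\cite{GMDT} thus depend on the data themselves being late.

Two lower bounds show that this is the right answer. Neither logarithm in~\eqref{eq:main} can be replaced by a term of smaller order (Theorem~\ref{thm:logs}). For $N$ languages and a specified long prefix, the worst-case optimal number of generated strings is
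\[
\tfrac i2-\tfrac12\log_\ph N\pm O(\log\log N)
\]
(Theorems~\ref{thm:golden} and~\ref{thm:main}). Finally, Section~\ref{sec:beyond} removes the assumptions that the collection is countable and that the data are correct.

\section{Fundamental Limits on Breadth in Finite Prefixes}\label{sec:limits}

Both theorems of this section hold however often the generator hallucinates.

\begin{theorem}[Golden-Ratio Lower Bound]\label{thm:golden}
For every large $N$ there is $i_0=2^{O(\log^2N)}$ with the following property. For each $i\ge i_0$ there is a collection of at most $N$ languages such that, for every generator, some target $K$ and some enumeration of $K$ give
\[
|O\cap K_i|\le\tfrac i2-\tfrac12\log_\ph N+O(\log\log N).
\]
The implied constants are absolute.
\end{theorem}

A generator that must serve all prefixes at once also pays for the length of the prefix.

\begin{theorem}[Both Logarithms Are Necessary]\label{thm:logs}
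There is a countable collection such that, for all positive integers $C,C'$, no generator guarantees
\[
\Delta_t(K_i)\le C\log_2s+\frac{\log_2i}{16C+12}+C'
\]
for all targets $K=L^s$, all enumerations, and all $t,i$. The same is true of the guarantee $\Delta_t(K_i)\le(1-1/C)\log_2s+C\log_2i+C'$.
\end{theorem}

Both theorems rest on one lemma, which lets the adversary pose a sequence of two-way choices.

\begin{definition}[Plan]
A \emph{plan of depth $T$} is a prefix-closed set of words over $\{+,-\}$ of length at most $T$. Each word $\sigma$ has either both extensions $\sigma+,\sigma-$ in the plan (it is \emph{internal}) or neither (it is \emph{final}). Each internal word has a \emph{cut} $\theta_\sigma\in(0,1)$, and $\theta_{\sigma-}\ge\theta_\sigma$ whenever $\sigma-$ is internal. Define $\alpha_\sigma:[0,1]\to\mathbb Z$ by
\[
\alpha_\varnothing=0,\qquad \alpha_{\sigma\pm}=\alpha_\sigma\pm\ind_{[0,\theta_\sigma)}.
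\]
\end{definition}

A \emph{board} is a finite set of strings, each with a \emph{position} in $[0,1)$ and at most one \emph{key}. Given $\tau\in[0,1]$ and a bit $\omega_k$ for every key $k$, let $Q(\tau,\omega)$ consist of the board strings of position at most $\tau$ that are keyless or have a key $k$ with $\omega_k=0$. These sets will serve as prefixes of languages.

A \emph{record} is a final word with a key attached to each letter, such that the key of a $+$ letter is attached to no other letter. We say that $\omega$ \emph{survives} the record if it vanishes on the keys of the $+$ letters. Let $\gamma(\omega)$ be the number of $-$ letters whose key $k$ has $\omega_k=1$.

\begin{lemma}[Forcing a Plan]\label{lem:force}
For every plan of depth $T\ge20$ there is a board of at most $4^T$ strings with the following property. Against any generator, the adversary can play unused board strings up to some round $t$, and produce a record with word $\sigma$, so that:
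\begin{enumerate}
\item at most $T+1$ outputs lie off the board;
\item every surviving $\omega$ satisfies $E_t\subseteq Q(1,\omega)$, and
$\Delta_t(Q(\tau,\omega))\ge\alpha_\sigma(\tau)+\gamma(\omega)$ for all $\tau\in[0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Discussion of Lemma~\ref{lem:force}: Preferred Strings Versus Safe Strings}

The generator is repeatedly offered two kinds of string. One is highly preferred but invalid in some candidate languages. The other is certainly valid but lies beyond some candidate prefixes. Whichever kind the generator takes, the adversary takes the other. The letter $+$ records a safe choice by the generator, and $-$ records a risky one.

The difficulty is that all strings are available from the start, so the generator could use a string meant for a later choice. We lock such strings behind keys, which makes them risky until the adversary reveals that their key is valid. Safe strings left over from earlier choices cannot be removed. Instead, each newly revealed key supplies a twin for every leftover string, and the adversary answers one twin with the other.

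We next sketch where $\ph$ comes from. Full proofs for this section are in Appendix~\ref{app:lower}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:golden}]
Give a candidate with deficit $d$ the weight $\lambda^d$. Suppose the risky string is invalid for a small fraction $q$ of the weight, and the safe string is beyond the prefix for an independent small fraction $a$. The two outcomes multiply the total weight by
\[
(1+a(\lambda-1))(1-q)\qquad\text{and}\qquad(1-a(1-1/\lambda))(1+q(\lambda-1)).
\]
To first order, both factors are at least $1$ exactly when $1/(\lambda-1)\le a/q\le\lambda$. This can be arranged exactly when $\lambda\ge\ph$. With $\lambda=\ph$ and $a=\ph q$ the weight is nearly conserved, and we show that a random candidate reaches deficit $R$ with probability at least $\ph^{-R}R^{-O(1)}$. A sample of $\ph^RR^{O(1)}$ candidates then defeats every generator.
\end{proof}

\section{Dense Language Generation with Logarithmic Deficit}\label{sec:positive}

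We now match both lower bounds.

\begin{theorem}[Breadth at Every Time]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every countable collection has an eventually consistent generator such that, for every target $K=L^s$, every sequence of examples from $K$, and all $t$ and $i$,
\[
\Delta_t(K_i)\le2\log_\ph(si)+4,\qquad |Y_t\setminus K|\le2\log_\ph s+5.
\]
In particular, \eqref{eq:main} holds.
\item[(b)] For every collection of $N$ languages and every fixed $i$, there is an eventually consistent generator for which $\Delta_t(K_i)$ and $|Y_t\setminus K|$ are always at most $\log_\ph N+3$. On any enumeration it outputs at least $(i-\log_\ph N-3)/2$ strings of $K_i$.
\end{enumerate}
\end{theorem}

The deficit bounds do not depend on what is output in stale rounds. If the generator may stay silent in those rounds, it therefore hallucinates at most $2\log_\ph s+5$ times in the entire game.

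If a new output is compulsory in every round, no bound on all hallucinations in terms of $s$ is possible. Take two languages with exactly $2m$ common strings, and let the adversary list these strings, preferring unused ones. At least $m$ of the first $2m$ outputs lie outside the intersection, so at least $m/2$ are invalid for one of the two languages.

\begin{corollary}[As Timely as the Data]\label{cor:timely}
The generator of Theorem~\ref{thm:main}(a) satisfies, for every deadline function $D$ and every $i$,
\[
\mu^\pfx_i(O,K,D)\ge\tfrac12\mu^\pfx_i(E,K,D)-\frac{\log_\ph(si)+2}{i}.
\]
Suppose also that $\liminf_i\mu^\pfx_i(E,K,D)\ge\rho$. Let $D'$ be nondecreasing, with $D'(\lceil\varepsilon i\rceil)\ge D(i)$ for every $\varepsilon>0$ and all sufficiently large $i$. Then $\liminf_i\mu_i(O,K,D')\ge\rho/2$.
\end{corollary}

\begin{proof}
The first claim is~\eqref{eq:main} at $t=D(i)$. For large $i$, every string of $O_{D(i)}\cap K_i$ of rank at least $\varepsilon i$ meets its deadline under $D'$. Hence $\mu_i(O,K,D')\ge\mu_i^\pfx(O,K,D)-\varepsilon$.
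\end{proof}

For example, suppose the data meet some unknown linear deadline. Then one generator attains element-wise density $1/2$ under all nondecreasing superlinear deadlines, with finitely many hallucinations.

To prove the theorem we track all pairs of a language and a prefix at once.

\begin{definition}[Test]
A \emph{test} is a pair $(L,n)$ with $L\subseteq\N$ and $n\in\N\cup\{\infty\}$. A string $z$ \emph{hits} the test if $z\in L\cap[n]$, \emph{misses} it if $z\in[n]\setminus L$, and \emph{overshoots} it if $z>n$.
\end{definition}

\begin{lemma}[Ordered Weights]\label{lem:weights}
Fix $\lambda\in(1,\ph]$, and put $\eta=\lambda-1$ and $\beta=\lambda(1-\lambda\eta)\in[0,1)$. Take countably many tests with positive initial weights of total $W_0<1$, and run Algorithm~\ref{alg} on any sequence of examples. If a test $(L,n)$ has initial weight $w$ and is missed by $\nu$ strings of $F_t$, then
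\[
|F_t\cap L\cap[n]|-|Y_t\cap L\cap[n]|\ \le\ B:=1+\log_\lambda\frac1w+\nu\log_\lambda\frac1\beta,
\]
where the last term is read as $0$ if $\nu=0$. Consequently $\Delta_t(L\cap[n])\le B$. If $n=\infty$, then also $|Y_t\setminus L|\le\nu+B$.
\end{lemma}

\begin{algorithm}[h]
\caption{Generation with Ordered Weights}\label{alg}
\begin{algorithmic}[1]
\For{the $r$th fresh round, $r=1,2,\dots$, with example $x_r$}
\If{$r\ge2$}
\State multiply by $\lambda$ the weight of each test that $x_r$ hits
\State multiply by $\beta$ the weight of each test that $x_r$ misses
\State divide by $\lambda$ the weight of each test that $y_{r-1}$ hits
\EndIf
\State let $\score(z)=(\text{weight of the tests }z\text{ hits})-\eta\cdot(\text{weight of the tests }z\text{ misses})$
\State output an unused $y_r$ whose score is within $2^{-r}(1-W_0)$ of the supremum over unused strings
\EndFor
\State in stale rounds, leave the weights unchanged and output any unused string
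\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=\ph$. For (a), use the tests $(L^s,\max L^s_i)$ with weights $1/(4s^2i^2)$ and the tests $(L^s,\infty)$ with weights $1/(6s^2)$. The total weight is at most $\pi^4/144+\pi^2/36<1$. No example misses a test of the target. Lemma~\ref{lem:weights} gives both bounds, since $\log_\ph4<3$ and $\log_\ph6<4$. For (b), use the $2N$ tests $(L,\max L_i)$ and $(L,\infty)$, each with weight $1/(\ph^2N)$.

It remains to choose eventually valid outputs in stale rounds. For $0\le m\le t$, intersect those languages of index at most $m$ that contain $E_t$, the empty intersection being $\N$. Take the largest $m$ for which this set is infinite, and output its least unused string. Suppose $E$ is infinite. For all large $t$, every language among $L^1,\dots,L^s$ that contains $E_t$ contains $E$. The chosen $m$ is then at least $s$, so the output lies in $K$.
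\end{proof}

\subsection{Discussion of Lemma~\ref{lem:weights}: Why the Order Gives a Logarithm}

Each output $y$ is compared with the \emph{next} fresh example $x$. That example was available when $y$ was chosen, so its score is at most that of $y$, up to a summable error. We want to conclude that the total weight does not grow.

For arbitrary sets this conclusion fails. A test hit only by $x$ gains a fraction $\eta$ of its weight, while a test hit only by $y$ loses the smaller fraction $\eta/\lambda$. The usual remedy is to take $\eta$ small, and it leads to square-root regret.

For prefixes of a single order there is a way out. If $x<y$, no test is hit by $y$ and overshot by $x$. If $y<x$, no test is hit by $x$ and overshot by $y$. We may therefore convert score into weight at one rate in the first case and at another in the second. In both cases, tests missed by $x$ must lose enough weight to cover the difference. They cannot lose more than all of it, and the resulting constraint $\beta\ge0$ is exactly $\lambda\le\ph$. The full proof is in Appendix~\ref{app:upper}.

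\section{Dense Generation Beyond Countable Collections and Correct Data}\label{sec:beyond}

A test with finite $n$ depends only on a finite set. There are countably many of these, however large the collection is. So any way of compressing prefixes yields a generator.

\begin{theorem}[Compression Implies Generation]\label{thm:compress}
Let $p$ be a probability distribution on the pairs $(n,S)$ with $n\in\N$ and $S\subseteq[n]$. Put $c_K(n)=-\log_\ph p(n,K\cap[n])$. There is a generator such that, for \emph{every} language $K$, every sequence of examples from $K$, and all $t,n$,
\[
\Delta_t(K\cap[n])\le c_K(n)+3,\qquad |(O_t\cap[n])\setminus K|\le c_K(n)+\log_2n+3.
\]
For any collection of VC dimension $d$, one can choose $p$ so that $c_K(n)\le(d+2)\log_\ph(n+1)$ for all its languages.
\end{theorem}

Consider a collection of finite VC dimension and an enumeration of a target with $|K\cap[n]|/\log n\to\infty$. The generator attains lower density at least $1/2$, and the fraction of invalid strings in $O\cap[n]$ tends to zero. Here hallucinations are sparse in the preference order; we do not claim that they are sparse in time. A deficit of order $d\log(n/d)$ is unavoidable in the worst case (Lemma~\ref{lem:tree}).

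The theorem also applies to languages defined by real parameters. Order binary strings by length. Suppose membership of strings of length at most $\ell$ is decided by a program with $b$ real parameters, using $\mathrm{poly}(\ell)$ arithmetic operations and comparisons. A recurrent ReLU network is an example. On these strings the VC dimension is at most $b\cdot\mathrm{poly}(\ell)$~\cite{GJ}, so both bounds are $b\cdot\mathrm{polylog}(n)$.

Taking $\lambda<\ph$ makes $\beta$ positive, and the generator then tolerates false examples.

\begin{theorem}[Arbitrary Noise]\label{thm:noise}
For every countable collection and $\varepsilon\in(0,1/2]$ there is a generator with the following guarantee. For any sequence of examples and all $s,i,t$, writing $K=L^s$ and $\nu=|E_t\setminus K|$,
\[
\Delta_t(K_i)\le1+\frac{5}{4\varepsilon}\ln(4s^2i^2)+5\varepsilon\nu,
\qquad
|Y_t\setminus K|\le1+\frac5{4\varepsilon}\ln(6s^2)+(1+5\varepsilon)\nu .
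\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\section{Discussion and Open Problems}

Timely generation contains two different tasks. Keeping pace with the data costs only an additive term proportional to the description length of the target and the prefix. Meeting deadlines that the data miss can require unending hallucination, as shown in~\cite{GMDT}.

Ganju et al.\ conjecture a golden-ratio law for the second task, obtained by balancing two exponents in their construction. Our law concerns the first task and has a different origin. It does not settle their conjecture.

Our generators are information-theoretic, and it would be useful to know for which collections the score can be maximized efficiently. Against an oblivious adversary, randomization raises the limiting density to $1-1/e$~\cite{Cai}; we have not determined the optimal additive loss at that density. We also leave open the exact constants when the prefix is not specified in advance.

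\begin{question}[Trading the Two Logarithms]
For which pairs $(c_1,c_2)$ does every countable collection admit a generator with deficit at most $c_1\log_\ph s+c_2\log_\ph i+O(1)$? Lemma~\ref{lem:weights} gives all pairs with $c_1,c_2>1$. Theorem~\ref{thm:logs} shows that both coefficients must be positive.
\end{question}

\appendix

\section{Further Related Work}\label{app:related}

The closest work on breadth is that of Cai et al.~\cite{Cai}. Their Lemma~3.14 bounds by $\log_2i$ the losses from changes of hypothesis that occur after a stabilization time. A logarithmic term in $i$, with an uncontrolled additive constant, is therefore already present in their analysis. Theorem~\ref{thm:main} replaces that constant by $O(\log s)$, uniformly over collections, enumerations and times. Their results on randomization and on several simultaneous orders are not covered by ours.

The closest work in technique is that of Joshi et al.~\cite{Joshi} and Kleinberg, Peale and Reingold~\cite{KPR}. We take from them the idea of raising the weight of hypotheses on which the learner has erred, and of paying for this with the hypotheses that the next example refutes. Exponential potentials in games of alternating choices go back to Erd\H{o}s and Selfridge~\cite{ES}. Li, Raman and Tewari~\cite{LRT} characterize finite-horizon mistake bounds and bound them in terms of Littlestone dimension. Both~\cite{KPR} and~\cite{LRT} also treat noise. Their guarantees concern validity rather than breadth.

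In the terms of~\cite{Joshi}, membership in a prefix is a reward for which the demonstrator is suboptimal, and their regret bound in that case has a square root. Chakraborty and Ma~\cite{CM} obtain faster rates by allowing several answers per round. Lemma~\ref{lem:weights} uses one answer and exploits the order instead.

Generation with infinitely many hallucinations is studied further in~\cite{PWZ,SBC}. Eventual consistency for arbitrary collections is characterized in~\cite{LHJG}.

\section{Proofs of the Lower Bounds}\label{app:lower}

Write $n_+$ and $n_-$ for the numbers of $+$ and $-$ letters in the word under discussion.

\subsection{Forcing a Plan}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
\emph{The board.} Let $M_\sigma$ be the multiset of cuts of the internal words among $\sigma,\ \sigma-,\ \sigma{-}{-},\dots$. It is empty if $\sigma$ is final. Otherwise it has at most $T$ elements, its least element is $\theta_\sigma$, and removing that element leaves $M_{\sigma-}$.

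A \emph{label} is a multiset sum $M+M_{\sigma+}$, where $\sigma$ is internal and $M$ is $M_\sigma$ with at most one element removed. There are at most $2^T(T+1)$ labels. Create $T$ keys for each label. Each key owns an \emph{opener} at position $0$, and one further string at each position in its label, counted with multiplicity. Add a keyless \emph{root} at position $0$, and a keyless string for each element of $M_\varnothing$. The number of strings is at most $1+T+2^T(T+1)T(2T+1)\le4^T$.

\emph{The strategy.} A key is \emph{open} once the adversary has played its opener. A board string is \emph{safe} if it is keyless or its key is open. The adversary keeps a current word $\sigma$ and restores the following invariant with each move:
\begin{quote}
The unused safe strings are partitioned into a \emph{reserve}, whose positions form $M_\sigma$, and \emph{pairs}, each consisting of two strings with the same position.
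\end{quote}
It begins by playing the root, with $\sigma=\varnothing$. While $\sigma$ is internal, it answers the latest output $y$ with a string $x$ chosen as follows.
\begin{enumerate}
\item If $y$ belongs to a pair, $x$ is its partner. The word is unchanged.
\item If $y$ is a board string that is not safe, with key $k$, then $x$ is a reserve string at position $\theta_\sigma$. The letter $-$ is appended, with key $k$.
\item Otherwise $y$ is in the reserve or off the board. Let $M$ be the multiset of positions of the remaining reserve. Choose a key with label $M+M_{\sigma+}$ none of whose strings has been used, and let $x$ be its opener. The letter $+$ is appended, with this key. Pair each remaining reserve string with a string of the new key at the same position. The other unused strings of that key form the new reserve.
\end{enumerate}
Each case restores the invariant. In case~3 a suitable key exists, because any key with a used string is attached to one of the fewer than $T$ earlier letters. A key from case~2 has a used string, so it is never opened, and an open key never occurs in case~2. Case~1 occurs finitely often because the board is finite. Hence $\sigma$ becomes final and we obtain a record.

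Let $t$ be the round in which this happens. Every output off the board, except possibly $o_t$, triggered case~3. This proves the first claim.

\emph{The deficit.} Let $\omega$ survive, and put $Q=Q(\tau,\omega)$. Every example is keyless or has an open key, so $E_t\subseteq Q(1,\omega)$. A safe string lies in $Q$ exactly when its position is at most $\tau$.

The root adds $1$ to the deficit, and $o_t$ subtracts at most $1$. All other moves form couples $(y,x)$ as above, each contributing $\ind\{x\in Q\}-\ind\{y\in Q\}$. In case~1 this is $0$. In case~2 it is at least
\[
\ind\{\tau\ge\theta_\sigma\}-(1-\omega_k)=\omega_k-\ind\{\tau<\theta_\sigma\}.
\]
In case~3 we have $x\in Q$, while $y$ is off the board or has position at least $\theta_\sigma$. The contribution is then at least $\ind\{\tau<\theta_\sigma\}$. Summing over the couples proves the second claim.
\end{proof}

There are at most $(2\cdot4^T+1)^T\le e^{2T^2}$ records. A union bound gives the following \emph{sampling principle}. Suppose that for each record in some set, a random object is good for that record with probability at least $p$. Then some list of $\lceil3T^2/p\rceil$ objects contains a good object for every record in the set.

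\subsection{The Golden-Ratio Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
Let $R$ be a large integer, and set
\[
q=1/R,\qquad a=\ph q,\qquad T=4R^2,\qquad
\xi=\ph\ln\ph-1/\ph=\ph\ln\ph+1-\ph\in(0.16,0.17).
\]

\emph{Step 1: the plan.} We build the plan together with sets $S_\sigma\subseteq[0,1)$, each a finite union of intervals, starting from $S_\varnothing=[0,1)$. Put
\[
w_\sigma(X)=\int_X\ph^{\alpha_\sigma(\tau)}\,d\tau,\qquad
W_\sigma=w_\sigma(S_\sigma),\qquad
G_\sigma=\{\tau\in S_\sigma:\alpha_\sigma(\tau)+an_-\ge R\}.
\]
Declare $\sigma$ final if $w_\sigma(G_\sigma)\ge q^2W_\sigma$. Otherwise let $S'=S_\sigma\setminus G_\sigma$, set $S_{\sigma+}=S_{\sigma-}=S'$, and choose $\theta_\sigma\in(0,1)$ with
\[
w_\sigma(S'\cap[0,\theta_\sigma))=a\,w_\sigma(S').
\]
Since $a(\ph-1)=q$ and $a(1-1/\ph)=q/\ph$, we have
\[
W_{\sigma+}=(1+q)\,w_\sigma(S'),\qquad
W_{\sigma-}=(1-q/\ph)\,w_\sigma(S'),\qquad
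w_\sigma(S')\ge(1-q^2)W_\sigma .
\]
As $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every word constructed satisfies
\begin{equation}\label{eq:W}
\ln W_\sigma\ge qn_+-(q/\ph)n_--3q^2|\sigma|.
\end{equation}
One letter raises $\alpha_\sigma+an_-$ by at most $1$, and points that reach $R$ are removed before the next letter. Hence
\begin{equation}\label{eq:cap}
\alpha_\sigma\le R+1-an_-\quad\text{on }S_\sigma.
\end{equation}
In particular $W_\sigma\le\ph^{R+1-an_-}$. Together with~\eqref{eq:W} this gives
\[
(R+1)\ln\ph\ \ge\ qn_++\xi qn_--3q^2|\sigma|\ \ge\ (0.16-3q)\,q\,|\sigma|,
\]
so $|\sigma|\le T$ for large $R$.

We must also check the order of the cuts. Suppose $\sigma-$ is internal. Under $w_{\sigma-}$, the set $S_{\sigma-}\setminus G_{\sigma-}$ has weight at least $(1-q^2)(1-q/\ph)w_\sigma(S')$. Its part to the left of $\theta_\sigma$ has weight at most $q\,w_\sigma(S')$. For large $R$ this is less than a fraction $a$, so $\theta_{\sigma-}>\theta_\sigma$. We have a plan of depth $T$; take its board.

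\emph{Step 2: a random candidate.} Choose $\tau$ uniformly from $[0,1)$. Independently, let each $\omega_k$ equal $1$ with probability $q$. Fix a record with word $\sigma$, and call $(\tau,\omega)$ \emph{good} if
\[
\tau\in G_\sigma,\qquad\omega\text{ survives},\qquad\gamma(\omega)\ge an_-.
\]
A good pair has $\alpha_\sigma(\tau)+\gamma(\omega)\ge R$. The three events are independent, and we bound them in turn using $q^2T=4$.

Since $\sigma$ is final, \eqref{eq:cap} shows that $G_\sigma$ has length at least $q^2W_\sigma\ph^{an_--R-1}$. By~\eqref{eq:W},
\begin{equation}\label{eq:p1}
\ln\Pr[\tau\in G_\sigma]\ge-R\ln\ph+qn_++\xi qn_--O(\log R).
\end{equation}
Next,
\begin{equation}\label{eq:p2}
\ln\Pr[\omega\text{ survives}]=n_+\ln(1-q)\ge-qn_+-4.
\end{equation}
The third event is certain if $n_-=0$. Otherwise let the $-$ letters carry $m\le n_-$ distinct keys, and put $j=\lceil am\rceil\le m$. Arrange these keys in a cycle. The $m$ rotations of any $j$-element set of keys cover $jn_-/m\ge an_-$ letters on average. So at least a fraction $1/m$ of the $j$-element sets cover at least $an_-$ letters. The standard binomial estimate~\cite[Section 11.1]{CT} now gives
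\[
\Pr[\gamma(\omega)\ge an_-]\ge\frac1m\binom mjq^j(1-q)^{m-j}\ge\frac{e^{-J}}{m(m+1)},
\qquad
J=j\ln\frac j{qm}+(m-j)\ln\frac{1-j/m}{1-q},
\]
where $0\ln0=0$. The first term of $J$ is at most
\[
(am+1)\Bigl(\ln\ph+\ln\bigl(1+\tfrac1{am}\bigr)\Bigr)\le am\ln\ph+O(\log R).
\]
Since $\ln x\le x-1$ and $j\ge qm$, the second term is at most
\[
(qm-j)(1-j/m)\le qm-am+j^2/m=qm-am+O(1).
\]
Thus $J\le\xi qm+O(\log R)$, and
\begin{equation}\label{eq:p3}
\ln\Pr[\gamma(\omega)\ge an_-]\ge-\xi qn_--O(\log R).
\end{equation}
When we add \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3}, the terms in $n_+$ and $n_-$ cancel. A random pair is therefore good with probability at least $\ph^{-R}R^{-O(1)}$, uniformly over records. By the sampling principle, some list of at most $\ph^RR^{O(1)}$ pairs contains a good pair for every record.

\emph{Step 3: the languages.} Let $i>4^T$. Order the board by position, and follow it by an infinite tail. For each listed pair $(\tau,\omega)$ create $T+2$ languages. Each consists of $Q(1,\omega)$, the tail, and $i-|Q(\tau,\omega)|$ private padding strings. The padding is inserted after the board strings of position at most $\tau$, and before the remaining board strings and the tail. The resulting order is isomorphic to $\N$. The first $i$ strings of each language are exactly $Q(\tau,\omega)$ and its padding.

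Fix a generator and play the strategy of Lemma~\ref{lem:force}. Take a listed pair that is good for the resulting record. At most $T+1$ outputs lie off the board, so one of the pair's $T+2$ languages, $K$, has untouched padding. Then $E_t\subseteq K$ and $\Delta_t(K_i)\ge R$. Making this deficit permanent gives an enumeration with $|O\cap K_i|\le(i-R)/2$.

There are at most $\ph^RR^{O(1)}$ languages. Given $N$, we may therefore take $R=\log_\ph N-O(\log\log N)$ and $i_0=4^T+1$.
\end{proof}

\subsection{Necessity of Both Logarithms}

The dependence on $s$ comes from the usual tree argument, used for mistakes in~\cite{KPR}.

\begin{lemma}\label{lem:tree}
For $d,h\ge1$ there is a collection of $2^{dh}$ languages, of VC dimension at most $d$, with the following property. Against any generator, the adversary can play the first $dh+1$ strings of some target as its first $dh+1$ examples, all of them fresh. These strings lie in $[d2^{h+1}]$.
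\end{lemma}

\begin{proof}
The universe consists of a starting string, then the non-root nodes of $d$ complete binary trees of depth $h$, then an infinite tail. A language contains the starting string, one branch of each tree, and the tail. No two nodes of one tree are shattered, so the VC dimension is at most $d$.

The adversary plays the starting string and keeps a current node in each tree, initially its root. If the latest output lies strictly below a current node, the adversary moves that node to the child whose subtree avoids the output. Otherwise it moves any current node that is not a leaf to a child. It then plays the new node. After each of its moves no output lies strictly below a current node, so all its examples are fresh.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logs}]
For integers $R\ge20$ and $1\le c\le R$ we define a plan of depth $T=(c+1)R$. Start with $I_\varnothing=[0,1)$. Let $\theta_\sigma$ be the midpoint of $I_\sigma$, and let $I_{\sigma+}$ and $I_{\sigma-}$ be its left and right half-open halves. A word is final once $n_+=R$ or $n_-=cR$. Then $\alpha_\sigma=n_+$ on $I_\sigma$, and $\alpha_\sigma(1)=0$.

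Identify the board, ordered by position, with an initial segment of $\N$. Let $L_\omega$ consist of $Q(1,\omega)$ and all strings off the board.

Consider a record with $n_-=cR$, so that $n_+<R$. A uniformly random $\omega$ survives with probability at least $2^{1-R}$. Independently, $\gamma(\omega)\ge cR/2$ with probability at least $1/2$, by symmetry. The sampling principle gives a list $\calL_{R,c}$ of $3T^22^R$ languages $L_\omega$ that contains such an $\omega$ for every record of this kind.

By Lemma~\ref{lem:force}, the adversary can force one of two outcomes on a prefix of length $i\le4^T$:
\begin{enumerate}
\item[(A)] a deficit of at least $R$ for the target $\N$, if $n_+=R$ (take $\omega=0$ and $\tau\in I_\sigma$);
\item[(B)] a deficit of at least $cR/2$ for a target in $\calL_{R,c}$, if $n_-=cR$ (take $\tau=1$).
\end{enumerate}
Either play extends to an enumeration of its target.

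Now let $L^1=\N$. For $R=20,21,\dots$ in turn, append the lists $\calL_{R,1},\dots,\calL_{R,R}$ and the collection of Lemma~\ref{lem:tree} with $d=1$ and $h=R$. A language appended at stage $R$ has index $s$ with $\log_2s\le R+O(\log R)$, which is at most $2R$ for large $R$.

Suppose the first guarantee holds. Take $c=4C+2$ and $R$ large. For $i\le4^T$ we have $\log_2i/(16C+12)\le R/2$. Outcome (A) then gives $R\le R/2+C'$, and outcome (B) gives $(2C+1)R\le2CR+R/2+C'$. Both are false for large $R$.

Suppose the second guarantee holds. Lemma~\ref{lem:tree} forces deficit $R+1$ at $i=R+1$. Hence $R+1\le(1-1/C)R+O(\log R)$, which is again false for large $R$.
\end{proof}

\section{Analysis of the Generator}\label{app:upper}

\subsection{The Weight Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Consider the update that compares $y=y_r$ with $x=x_{r+1}$. The string $x$ is fresh, so it differs from $y$ and was unused when $y$ was chosen. Under the weights before the update,
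\[
\score(x)-\score(y)\le2^{-r}(1-W_0).
\]
Let $\kappa=\eta$ if $x<y$, and $\kappa=\eta/\lambda$ if $y<x$. This number is the same for all tests.

Fix a test, and let $f$ be the factor by which its weight is multiplied. Let $v(z)$ be $1$, $-\eta$ or $0$ according as $z$ hits, misses or overshoots it. We claim that
\begin{equation}\label{eq:key}
f-1\le\kappa\,(v(x)-v(y)).
\end{equation}
If $x$ and $y$ have the same status, then $f\le1$ and the right side is $0$. The remaining cases are listed below. We use the identities $\beta/\lambda-1=-\lambda\eta$ and $1-\beta=\eta^2(\lambda+1)$.
\[
\begin{array}{ll|c|c|c}
x&y&f-1&v(x)-v(y)&\text{possible }\kappa\\\hline
\text{hits}&\text{misses}&\eta&\lambda&\eta\text{ or }\eta/\lambda\\
\text{misses}&\text{hits}&-\lambda\eta&-\lambda&\eta\text{ or }\eta/\lambda\\
\text{hits}&\text{overshoots}&\eta&1&\eta\\
\text{misses}&\text{overshoots}&-\eta^2(\lambda+1)&-\eta&\eta\\
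\text{overshoots}&\text{hits}&-\eta/\lambda&-1&\eta/\lambda\\
\text{overshoots}&\text{misses}&0&\eta&\eta/\lambda
\end{array}
\]
In the last four rows the overshooting string is the larger one, which determines $\kappa$. Inequality~\eqref{eq:key} holds in every row.

Multiply~\eqref{eq:key} by the weight of the test and sum over all tests. Since $0<\kappa<1$, the total weight grows by at most
\[
\kappa\,(\score(x)-\score(y))\le2^{-r}(1-W_0).
\]
By induction, all sums converge and the total weight never exceeds $1$.

Suppose there are $m$ fresh rounds up to time $t$. Let $h$ of the strings $x_2,\dots,x_m$ and $h'$ of the strings $y_1,\dots,y_{m-1}$ hit the test $(L,n)$. Its current weight is at least $w\lambda^{h-h'}\beta^\nu$, with $0^0=1$, and it is at most $1$. So $h-h'\le B-1$. The example $x_1$ adds at most one hit, which proves the stated inequality.

The bound on $\Delta_t$ follows from $Y_t\subseteq O_t$. If $n=\infty$, then $|Y_t|=|F_t|$ gives
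\[
|Y_t\setminus L|=|F_t\setminus L|+|F_t\cap L|-|Y_t\cap L|\le\nu+B.\qedhere
\]
\end{proof}

\subsection{Uncountable Collections and Noisy Data}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
For each $(n,S)$ in the support of $p$, put $L=S\cup(\N\setminus[n])$. Create the tests $(L,n)$ and $(L,\infty)$, each with weight $p(n,S)/\ph^2$. The total weight is $2/\ph^2<1$. Run Algorithm~\ref{alg} with $\lambda=\ph$, and in a stale round $t$ output an unused string larger than $2^t$.

If $c_K(n)=\infty$ there is nothing to prove. Otherwise take $S=K\cap[n]$. Then $K\subseteq L$, so no example misses either test. Lemma~\ref{lem:weights} bounds both $\Delta_t(K\cap[n])$ and $|Y_t\setminus L|=|(Y_t\cap[n])\setminus K|$ by $c_K(n)+3$. At most $\log_2n$ outputs from stale rounds lie in $[n]$.

For the last claim, let $\Pi(n)$ be the number of distinct sets $K\cap[n]$ with $K$ in the collection. Give each corresponding pair probability $1/(n(n+1)\Pi(n))$. If these sets have VC dimension at most $d$, then $\Pi(n)\le(n+1)^d$ by Sauer's lemma~\cite{Sauer}.
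\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Use the tests and weights of Theorem~\ref{thm:main}(a), with $\lambda=1+\varepsilon$. By concavity, $\ln\lambda\ge4\varepsilon/5$. Also $1-\beta=\varepsilon^2(2+\varepsilon)\le5/8$, so by convexity $\ln(1/\beta)\le\frac85(1-\beta)\le4\varepsilon^2$. Hence
\[
\log_\lambda\frac1w\le\frac5{4\varepsilon}\ln\frac1w
\qquad\text{and}\qquad
\log_\lambda\frac1\beta\le5\varepsilon.
\]
Each test of $K$ is missed by at most $|E_t\setminus K|$ fresh examples. Lemma~\ref{lem:weights} now gives both bounds.
\end{proof}

\end{document}
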